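# On the Complexity of Selecting a State Representation from an Arbitrary Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In state representation selection, a learner acts in an unknown environment without resets. It is given a class of maps from histories to finitely many states, one of which turns the environment into a Markov decision process. Existing regret guarantees are no better than $\sqrt T$ and cover only countable classes. We study the problem one environment at a time and for classes of any cardinality. For countable classes, every rate that grows faster than $\log T$ is achievable, while $\log T$ itself is out of reach already with two representations. For arbitrary classes of state aggregations, the optimal regret exponent is $0$, $1/2$ or $1$, and a combinatorial criterion decides which. This answers, for aggregations, a question raised when the problem was introduced. Finally, we show that worst-case regret $T^\alpha$ forces regret about $T^{1-\alpha}$ in one fixed environment, and that this trade-off is tight up to logarithms.

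## 1 Introduction

Regret bounds for Markov decision processes (MDPs) presuppose that the learner knows what the state is. Maillard et al. (2011) removed this premise. Their learner receives a class $\Phi$ of candidate *state representations* and is only promised that one of them is Markov. The others may behave arbitrarily.

For finite $\Phi$, Maillard et al. (2011) obtained regret $\tilde O(T^{2/3})$, which later work reduced to $\tilde O(\sqrt T)$ (Maillard et al., 2013; Ortner et al., 2019). Nguyen et al. (2013) obtained $\tilde O(T^{2/3})$ for countable $\Phi$. Two gaps remain. First, a known representation permits $O(\log T)$ regret in every communicating MDP (Jaksch et al., 2010). We know of no comparable result for an unknown one, and generic model selection cannot go below $\sqrt T$ (Pacchiano et al., 2020). Second, Maillard et al. (2011, Section 4) raised the problem of uncountable classes, such as parametric families, and expected strong assumptions to be necessary. To our knowledge, these assumptions have not been identified. We address both gaps through one question:

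> *Which classes of state representations can be learned, and at what rate?*

Our starting point is the analysis of contextual linear bandits by Tirinzoni et al. (2023). They show that each candidate representation must either be exposed as misspecified or be made to confirm that the discarded actions are sub-optimal. A redundant but correct candidate can never be exposed. The worst such candidate therefore sets the price, and the prices add up when each candidate hides an alternative of its own. We turn the first principle into an algorithm and use the other two for lower bounds.

We obtain three results. **(1)** A rate is achievable for all countable classes if and only if it grows faster than $\log T$. **(2)** Every class of state aggregations is learnable at a nearly logarithmic rate, or at a rate close to $\sqrt T$ and no better, or at no sublinear rate. We characterize the three cases. **(3)** Fast rates are incompatible with good worst-case guarantees. In particular, every learner with $\tilde O(\sqrt T)$ worst-case regret suffers $\tilde\Omega(\sqrt T)$ in a fixed environment where ours is nearly logarithmic.

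Several other ingredients have precedents.

- Exploring where surviving hypotheses disagree appears in Diuk et al. (2009) and Lattimore et al. (2013). Slowly growing classes appear in Sunehag and Hutter (2015).
- Evaluating many policies from random actions goes back to Kearns et al. (1999).
- Stars obstruct fast rates in contextual bandits (Foster et al., 2021), and our Ramsey argument follows Li et al. (2022).
- In online classification, Raman et al. (2024) prove a three-way classification for apple tasting, and Lu (2024) characterizes non-uniform learnability by countable unions of Littlestone classes.

Our setting differs from online classification in that the true state is never revealed, actions affect the future, and the Markov property itself carries information. The last point changes the criterion.

## 2 Preliminaries

There are $A\ge2$ actions, an arbitrary observation set $\mathcal O$, and rewards in $[0,1]$. The history at time $t$ is $h_t=(o_1,a_1,r_1,\dots,o_t)$. An *environment* $\mathcal E$ specifies the law of $o_1$ and the law of $(r_t,o_{t+1})$ given $(h_t,a_t)$. We take these laws to have countable support, so that no measurability questions arise.

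A *representation* $\phi$ maps histories to a finite set $[S_\phi]$. It is a *state aggregation* if it depends only on the last observation.

**Assumption 1 (Realizability).** There are $\phi^\star\in\Phi$ and a communicating MDP $M$ on $[S_{\phi^\star}]$ with the following property. For $s_t=\phi^\star(h_t)$, at every reachable history, the law of $(r_t,s_{t+1})$ given $(h_t,a_t)$ is the one that $M$ assigns to $(s_t,a_t)$.

We call $(\phi^\star,M)$ a *Markov model* of $\mathcal E$. We write $r$, $p$ and $\rho$ for the mean rewards, transitions and optimal average reward of $M$.

**Learning problem.** The learner knows only $\Phi$. Its regret is $R_T(\mathcal E)=T\rho-\mathbb E\sum_{t\le T}r_t$.

**Definition 1 (Achievable rate).** A function $g:\mathbb N\to(0,\infty)$ is *achievable* for $\Phi$ if some learner satisfies $\sup_T R_T(\mathcal E)/g(T)<\infty$ in every realizable environment.

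A learner is *uniformly good* on a set of environments if its regret in each of them is $o(T^\alpha)$ for all $\alpha>0$. Our algorithms do not know $T$. Our lower bounds also hold for learners that do.

**Notation.** Throughout, $\omega$ is an arbitrary positive nondecreasing function tending to infinity, such as $\log\log(T+15)$. The diameter of an MDP is the largest, over pairs of states, of the minimal expected time to travel from one to the other.

## 3 An Instance-dependent Lower Bound

We first show that a single additional candidate can make logarithmic regret impossible.

**Theorem 1.** There are a class $\{\phi_0,\phi_1\}$ of two state aggregations and an environment $\mathcal E^\infty$ with the following properties. The environment has a one-state Markov model with mean rewards $1/2$ and $0$. Every learner that is uniformly good on the realizable environments of diameter at most one satisfies
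$$\lim_{T\to\infty}\frac{R_T(\mathcal E^\infty)}{\log T}=\infty .$$

The proof is in Appendix B. The representation $\phi_1$ tracks an irrelevant bit. The bad action flips this bit, which also drops from 1 to 0 spontaneously with probability $\varepsilon$. Both representations are then Markov, but $\phi_1$ admits an alternative in which the bit brings a bonus of $2\varepsilon$. Excluding it takes about $\varepsilon^{-2}\log T$ samples, and each play of the bad action buys about $1/\varepsilon$ of them. The regret is thus of order at least $\varepsilon^{-1}\log T$. The environment $\mathcal E^\infty$ draws $\varepsilon$ at random, which preserves the Markov property of $\phi_0$.

### 3.1 Comparison with a Known Representation

Given a Markov representation, UCRL2 has $O(\log T)$ regret (Jaksch et al., 2010). The obstruction in Theorem 1 is therefore due to selection. Related obstructions are known for non-communicating MDPs (Fruit et al., 2018). Hira et al. (2026) prove a super-logarithmic lower bound for rarely switching algorithms in Markovian bandits with hidden states, together with nearly logarithmic upper bounds.

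### 3.2 Every Faster-growing Rate Is Attainable

**Theorem 2.** For every countable $\Phi$ and every $\omega$, there is a learner such that, in every realizable environment and for all $T$,
$$R_T\le\omega(T)\log T+C(\phi^\star,M).$$
Given $\Phi$ and $\omega$, the constant depends on the environment only through its Markov model.

The algorithm pairs each representation with tables of discounted action values. When all surviving pairs agree at the current history, it acts greedily. When two disagree, it follows the one that promises more, and the two settle a bet on the return.

The correct pair wins on average in both roles: it delivers what it promises, and no policy delivers more. Both participants pay a small fee, and a pair is discarded when its budget runs out. The fee bounds the number of bets, however the wrong representations behave. Appendix C gives the details.

**Corollary 1.** A rate $g$ is achievable for every countable class if and only if $g(T)/\log T\to\infty$.

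**Remark 1.** The proof of Theorem 2 uses only that the optimal average reward of $M$ is the same from all states. It therefore also covers weakly communicating MDPs.

## 4 Complexity of Arbitrary Classes

In a communicating MDP, a short random walk is likely to visit every state. What matters is how much freedom remains in the class once one example of each state is fixed.

**Definition 2 (Section).** For histories $x_1,\dots,x_S$, the corresponding *section* of a class $\Psi$ is
$$\Psi[x_1,\dots,x_S]=\{\phi\in\Psi:\ S_\phi=S,\ \phi(x_s)=s\text{ for all }s\in[S]\}.$$

For aggregations, we identify a history with its last observation.

Consider a complete binary tree whose internal nodes carry histories, with two distinct states on the edges leaving each node. A class *shatters* the tree if every root-to-leaf path agrees with some member. The *Littlestone dimension* of the class is the supremum of the depths of shattered trees.

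**Definition 3.** A class is *narrow* if it is a countable union $\bigcup_j\Phi_j$ in which, for each $j$, the sections of $\Phi_j$ have uniformly bounded cardinality. It is *shallow* if the same holds with Littlestone dimension in place of cardinality.

Countable classes are narrow, and narrow classes are shallow.

**Theorem 3.** Let $\Phi$ be any class of state aggregations.

1. If $\Phi$ is narrow, every $g$ with $g(T)/\log T\to\infty$ is achievable.
2. If $\Phi$ is shallow but not narrow, every $g$ with $g(T)/\sqrt{T\log T}\to\infty$ is achievable, and every achievable rate is $\Omega(\sqrt T)$.
3. If $\Phi$ is not shallow, every achievable rate is $\Omega(T)$.

The theorem rests on the next three propositions and is assembled in Appendix D.

### 4.1 Simple sections suffice for learning

**Proposition 1.** Let $\Phi$ be any class of representations, possibly history-dependent, and fix $\omega$. If $\Phi$ is narrow, some learner has $R_T\le\omega(T)\log T+C(\phi^\star,M)$. If $\Phi$ is shallow, some learner has $R_T\le\omega(T)\sqrt{T\log T}+C(\phi^\star,M)$.

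Both learners first use random walks to draw up a short list of sections. The first then proceeds as in Theorem 2. The second occasionally plays random actions, which lets it settle the bets between all pairs of candidates at once.

### 4.2 Large sections force square-root regret

For $y\in[S]$, let $M^y$ be the MDP whose next state is always uniform on $[S]$ and whose rewards are independent Bernoulli variables. Action 2 has mean $3/4$ in state $y$ and $1/4$ elsewhere. All other actions have mean $1/2$. A *test for $\phi$* is an environment with Markov model $(\phi,M^y)$, for some $y$, and uniform $s_1$.

Aggregations $\phi_0,\dots,\phi_n$ form an *$n$-star* if there are observations $x_1,\dots,x_n$ and states $y\ne z$ such that $\phi_j(x_i)=y$ for $j=i$ and $\phi_j(x_i)=z$ otherwise.

**Proposition 2.** Suppose that a section with $S$ states contains an $n$-star, with $1\le n\le\sqrt T$. For every learner, some test for a member of the star has
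$$R_T\ge\frac{n}{176S}\log\Big(1+\frac{\sqrt T}{n}\Big).$$

Stars play the role of the hard sets of Tirinzoni et al. (2023): each member carries an alternative that must be excluded separately.

### 4.3 Sections of unbounded dimension rule out every sublinear rate

**Proposition 3.** Suppose that a section of aggregations with $S$ states has Littlestone dimension at least $T$. For every learner, some test for a member of the section has $R_T\ge T/(4S^2)$.

## 5 Specific Classes of Representations

### 5.1 Finite Classes

Maillard et al. (2013) asked whether sharing information between candidates could give a logarithmic dependence on their number. For each fixed $M$ it can, at nearly the $\sqrt T$ rate. It cannot at a logarithmic rate.

**Proposition 4.** Let $\Phi$ consist of $N$ representations with at most $S$ states. Each of the bounds
$$R_T\le N\,\omega(T)\log T+C,\qquad R_T\le\omega(T)\sqrt{T\log(2N)}+C$$
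is attained by some learner, with $C$ depending only on $M$, $S$, $A$ and $\omega$.

By Proposition 2, the first bound is optimal up to a factor $O(\omega(T))$ when $2\le N\le T^{1/3}$.

### 5.2 Automata and Unknown Memory

With finite observation and reward alphabets, the representations computed by finite automata form a countable class. By Theorem 2 and Remark 1, a single learner has regret $O(\omega(T)\log T)$ whenever some automaton induces an MDP with state-independent optimal average reward. This includes the Markov processes of unknown order for which Farias et al. (2010) proved asymptotic optimality.

### 5.3 Parametric Aggregations

**Corollary 2.** Let $\mathcal O=\mathbb R^2$, and let the state indicate whether the observation lies in an unknown set. The optimal regret exponent is $0$ if the set is a point, $1/2$ if it is a line, and $1$ if it is a half-plane.

The argument for half-planes also applies to thresholds on an interval. Selecting a discretization from a continuous family can thus admit no sublinear rate, even with two cells.

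## 6 The Price of Worst-case Guarantees

The constant in Theorem 2 can be very large. The next result shows that a poor worst case is unavoidable.

**Theorem 4.** Take the class and environment of Theorem 1. Suppose that a learner has $R_T\le W$ in all realizable environments of diameter at most one, where $1\le W\le T/1024$. Then, for a universal constant $c>0$,
$$R_T(\mathcal E^\infty)\ge\frac{c\,T}{W\log^2T}.$$

Hence no sharper analysis of an algorithm with $\tilde O(\sqrt T)$ worst-case regret could yield Theorem 2. With a known representation, by contrast, UCRL2 has both guarantees at once. The trade-off is tight.

**Proposition 5.** Fix a finite $\Phi$, a bound $D$ on the diameter, and $\alpha\in[1/2,1)$. Some learner satisfies both $R_T=\tilde O(T^\alpha)$ and $R_T\le\tilde O(T^{1-\alpha})+C(M)$. The constants hidden in $\tilde O$ depend only on $\Phi$, $A$, $D$ and $\alpha$.

## 7 Discussion

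Two conclusions emerge. **1)** The difficulty of a class of aggregations is governed by its sections, and only three regret exponents occur. **2)** For countable classes, not knowing the representation costs an arbitrarily slowly growing factor over $\log T$, but only for learners whose worst-case regret is nearly linear.

The lower bounds in Theorem 3 concern aggregations. For history-dependent classes we prove only that our conditions are sufficient. The middle case leaves a factor $\omega(T)\sqrt{\log T}$, and our algorithms are not computationally efficient. It would also be interesting to identify the MDPs that allow nearly logarithmic regret on every shallow class.

## A Notation and Standard Facts

**Gaps.** Let $V_\gamma$ and $Q_\gamma$ be the optimal discounted values of $M$, multiplied by $1-\gamma$. They lie in $[0,1]$ and satisfy $Q_\gamma=(1-\gamma)r+\gamma pV_\gamma$. By Blackwell (1962), there is a vector $b$ with $V_\gamma=\rho+(1-\gamma)b+o(1-\gamma)$ as $\gamma\to1$. Consequently,
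$$\frac{V_\gamma(s)-Q_\gamma(s,a)}{1-\gamma}\longrightarrow\Delta(s,a):=\rho+b(s)-r(s,a)-pb(s,a)\ge0.\tag{1}$$
Telescoping gives, for every learner,
$$R_T=\mathbb E\sum_{t\le T}\Delta(s_t,a_t)+\mathbb E[b(s_{T+1})-b(s_1)].\tag{2}$$
A *mistake* is a step with $\Delta(s_t,a_t)>0$.

**Testing.** The Bretagnolle–Huber inequality states that $P(G^c)+P'(G)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $G$ (Lattimore and Szepesvári, 2020, Theorem 14.2).

**Mixtures.** Draw an index $k$ with probability $\pi_k$, keep it hidden, and run $\mathcal E_k$. If all $\mathcal E_k$ share a Markov model, the resulting environment has this model too, as one sees by conditioning on $k$. Its regret is $\sum_k\pi_kR_T(\mathcal E_k)$.

**Covers.** A class with $S$ states and Littlestone dimension $d$ has a deterministic online predictor that errs at most $d$ times on any sequence labelled by a member (Daniely et al., 2015). Following Ben-David et al. (2009), fix an interval of $\tau$ steps and a list of at most $d$ pairs (time, state). Run the predictor on the histories of the interval, override its output at the listed times, and feed the outputs back as labels.

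Each list defines a representation, and there are at most $(1+S\tau)^d$ lists. Along any trajectory, each member of the class agrees with one of these representations throughout the interval. We call a set with this property a *cover*.

## B Proofs of Theorems 1 and 4 and Corollary 1

Let $\mathcal O=\{0,1\}$ and $o_1=0$. Let $\phi_0$ be constant and let $\phi_1$ return the last observation. Fix $0<\varepsilon\le1/8$.

In $\mathcal E_\varepsilon$, action 1 pays a Bernoulli$(1/2)$ reward. It leaves observation 0 unchanged and turns 1 into 0 with probability $\varepsilon$. Every other action pays 0 and flips the observation. The environment $\mathcal E'_\varepsilon$ is the same, except that action 1 has mean $1/2+2\varepsilon$ at observation 1.

In both environments $\phi_1$ is Markov with diameter one. In $\mathcal E_\varepsilon$, the representation $\phi_0$ is also Markov, with an MDP that does not depend on $\varepsilon$.

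**Lemma 1.** For every learner, $R=R_T(\mathcal E_\varepsilon)$ and $R'=R_T(\mathcal E'_\varepsilon)$ satisfy
$$R\ge\frac1{32\varepsilon}\log\frac{\varepsilon T}{16(R+R')}.$$

*Proof.* Let $U_0$ and $U_1$ count the plays of action 1 at observations 0 and 1. Let $F=T-U_0-U_1$ count the flips.

In $\mathcal E_\varepsilon$ we have $\mathbb EF=2R$. Each spontaneous drop from 1 to 0 is preceded by its own flip, so $\varepsilon\,\mathbb EU_1\le\mathbb EF$. Hence $\mathbb E[T-U_0]\le4R/\varepsilon$. By the chain rule, the laws $P,P'$ of the history in the two environments satisfy
$$\mathrm{KL}(P,P')=-\tfrac12\log(1-16\varepsilon^2)\,\mathbb EU_1\le16\varepsilon^2\,\mathbb EU_1\le32\varepsilon R.$$

In $\mathcal E'_\varepsilon$, the optimality equation is solved by $\rho'=(1/2+2\varepsilon)/(1+\varepsilon)$, $b(0)=0$ and $b(1)=\rho'$. The gap of action 1 at observation 0 is $\rho'-1/2\ge\varepsilon$. Identity (2) holds for any solution, so $R'\ge\varepsilon\,\mathbb E'U_0$.

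Apply the Bretagnolle–Huber and Markov inequalities to $G=\{U_0\ge T/2\}$. This gives $(8R+2R')/(\varepsilon T)\ge\frac12e^{-32\varepsilon R}$, which implies the claim. ∎

Let $\mathcal E^\infty$ be the mixture of the $\mathcal E_{2^{-k}}$, $k\ge3$, with weights $\pi_k=3/(k(k+1))$. All these environments have nonnegative regret, so
$$R_T(\mathcal E^\infty)\ge\pi_kR_T(\mathcal E_{2^{-k}})\quad\text{for every }k\ge3.\tag{3}$$

**Theorem 1.** For fixed $k$, uniform goodness and Lemma 1 give $\liminf_TR_T(\mathcal E_{2^{-k}})/\log T\ge2^k/32$. Since $\pi_k2^k\to\infty$, the claim follows from (3). ∎

**Corollary 1.** For sufficiency, apply Theorem 2 with $\omega(T)=\inf_{t\ge\max(T,2)}g(t)/\log t$. For necessity, suppose that $g$ is achievable for $\{\phi_0,\phi_1\}$ and that $g(T)=O(\log T)$ along a subsequence. The preceding argument applies along that subsequence and contradicts $R_T(\mathcal E^\infty)=O(g(T))$. ∎

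**Theorem 4.** Choose $k$ with $\varepsilon=2^{-k}\in[64W/T,128W/T)$. Then $3\le k\le\log_2T$. Since $R+R'\le2W$, Lemma 1 gives $R\ge(\log2)/(32\varepsilon)\ge T\log2/(4096W)$. Now apply (3). ∎

## C Upper Bounds

### C.1 Forecasters and Duels

Fix an integer *resolution* $m\ge2$ and set
$$\gamma=1-\frac1m,\qquad\eta=\frac1{m^2},\qquad\xi=\frac1{4m^3},\qquad L=\lceil m\log(1/\xi)\rceil .$$

A *forecaster* is a pair $f=(\phi,q)$, where $q:[S_\phi]\times[A]\to\{0,\xi,2\xi,\dots,1\}$. We write $f(h,a)=q(\phi(h),a)$. Its greedy action at $h$ is the smallest maximizer of $f(h,\cdot)$. Each representation gives $(4m^3+1)^{S_\phi A}$ forecasters.

Let $f^\star=(\phi^\star,q^\star)$, where $\|q^\star-Q_\gamma\|_\infty\le\xi$.

Two forecasters *conflict* at $h$ if $|f(h,a)-f'(h,a)|>4\eta$ for some $a$. Suppose that this happens at $h_t$, take the smallest such $a$, and say that $f$ has the larger forecast. Their *duel* plays $a$ and then $L-1$ greedy actions of $f$. The *payoff* of $f$ is
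$$Y-\frac{f(h_t,a)+f'(h_t,a)}2,\qquad\text{where }Y=(1-\gamma)\sum_{i=0}^{L-1}\gamma^ir_{t+i}\in[0,1].$$
The payoff of $f'$ is the negative of this.

**Lemma 2.**

(a) In any duel involving $f^\star$, its expected payoff given the past is at least $\eta$.

(b) There is $m_0(M)$ such that, for $m\ge m_0(M)$, the greedy action of a forecaster not in conflict with $f^\star$ is not a mistake.

*Proof.* (a) Condition on the past. Telescoping the Bellman equation gives
$$\mathbb EY=Q_\gamma(s_t,a)-\sum_{i=1}^{L-1}\gamma^i\,\mathbb E\big[V_\gamma(s_{t+i})-Q_\gamma(s_{t+i},a_{t+i})\big]-\gamma^L\,\mathbb EV_\gamma(s_{t+L}).$$
Thus $\mathbb EY\le f^\star(h_t,a)+\eta$, whichever forecaster is followed.

If $f^\star$ is followed, each bracket is at most $2\xi$. Since also $\gamma^L\le\xi$, we get $\mathbb EY\ge f^\star(h_t,a)-(2m+2)\xi\ge f^\star(h_t,a)-\eta$. The midpoint of the two forecasts is more than $2\eta$ away from $f^\star(h_t,a)$, which proves the claim in both roles.

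(b) Such an action satisfies $V_\gamma-Q_\gamma\le8\eta+2\xi\le9/m^2$. The ratio in (1) is then at most $9/m$. There are finitely many state-action pairs, so for large $m$ this forces $\Delta=0$. ∎

The two routines below run for $\tau\ge4$ steps from any reachable history. If time runs out during an $L$-step experiment, we analyze the routine as though that experiment were completed.

### C.2 Elimination

The routine takes $n$ forecasters. Each starts with balance $B=(\log\tau)/(4\eta)$ and is *active* while its balance is positive. The routine repeats the following.

- If two active forecasters conflict at the current history, run their duel. Each adds its payoff to its balance and pays a fee of $\eta/2$.
- Otherwise, play the greedy action of any active forecaster, or action 1 if there is none.

**Lemma 3.** Suppose that $f^\star$ is among the forecasters and $m\ge m_0(M)$. With probability at least $1-1/\tau$, the routine makes at most $nLm^4\log\tau$ mistakes.

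*Proof.* Each duel lowers the total balance by exactly $\eta$, and no balance falls below $-2$. The number of duels is therefore at most $n(B+2)/\eta\le nm^4\log\tau$. By Lemma 2(b), all mistakes occur inside duels as long as $f^\star$ is active.

In a duel involving $f^\star$, the change $Z$ of its balance has conditional mean at least $\eta/2$ and lies in an interval of length one. Hoeffding's lemma gives
$$\mathbb E[e^{-4\eta Z}\mid\text{past}]\le e^{-2\eta^2+2\eta^2}=1.$$
By the maximal inequality for nonnegative supermartingales, $f^\star$ ever becomes inactive with probability at most $e^{-4\eta B}=1/\tau$. ∎

### C.3 Weighting

The routine takes all $n$ forecasters built on a finite set $\Psi$ of representations. It keeps weights $w$, initially uniform, and sets $\beta=\min\{1,\sqrt{(\log n)/\tau}\}$. Each round is one of two kinds.

- With probability $1-\beta$, draw $f\sim w$ and play its greedy action once.
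- With probability $\beta$, play $L$ independent uniform actions and update the weights.

The update is as follows. Suppose that $f$ and $f'$ conflicted at the start of the round and that the $L$ actions are exactly those their duel would have played. Then let $G(f,f')$ be $\eta/2$ times the payoff of $f$. In all other cases let $G(f,f')=0$. Set
$$w(f)\leftarrow w(f)\Big(1+\sum_{f'}w(f')G(f,f')\Big).$$
Since $G$ is antisymmetric and $|G|\le1/2$, the weights remain a probability vector.

**Lemma 4.** Suppose that $\Psi$ covers $\phi^\star$ over the next $\tau+L$ steps and $m\ge m_0(M)$. The expected number of mistakes is at most $(L+4m^4A^L)\sqrt{\tau\log n}$.

*Proof.* The claim is trivial if $\beta=1$, so assume $\beta<1$. Define $G(f^\star,\cdot)$ by the same rule, even if $f^\star$ is not among the forecasters. Let $X$ be the product, over all updates, of $1+\sum_{f'}w(f')G(f^\star,f')$.

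Some $\psi\in\Psi$ agrees with $\phi^\star$ along the realized trajectory. The forecaster $(\psi,q^\star)$ then has final weight $X/n$. Hence $X\le n$ on every trajectory.

Suppose that $f'$ conflicts with $f^\star$. Uniform actions reproduce their duel with probability $A^{-L}$, and conditionally on this event the trajectory has the law of the duel. By Lemma 2(a),
$$\mathbb E\big[G(f^\star,f')-G(f^\star,f')^2\big]\ge A^{-L}\Big(\frac{\eta^2}2-\frac{\eta^2}4\Big)=\frac1{4m^4A^L}=:\kappa .$$

Let $d_u$ be the total weight in conflict with $f^\star$ at the start of round $u$. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Together with Jensen's inequality, this shows that round $u$ adds at least $\beta\kappa d_u$ to $\log X$ in conditional expectation. Therefore
$$\mathbb E\sum_ud_u\le\frac{\log n}{\beta\kappa}.$$

By Lemma 2(b), this also bounds the expected number of mistakes in greedy rounds. The other rounds occupy at most $\beta L\tau$ steps in expectation. Adding the two terms gives the claim. ∎

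### C.4 Restarts

**Lemma 5.** Let $u(\tau)$ be $\log\tau$, $\sqrt\tau$ or $\sqrt{\tau\log\tau}$. Suppose that there are known numbers $\lambda$ and $c(m)$, and an unknown $m^\star$, with the following property. For $m\ge m^\star$, a routine run for $\tau$ steps from any reachable history makes at most $\lambda c(m)u(\tau)$ mistakes in expectation. Then some learner has $R_T\le\lambda\omega(T)u(T)+C$, where $C$ depends only on $M$, $m^\star$, $c$ and $\omega$.

*Proof.* Restart the routine in epochs $k\ge1$. Epoch $k$ has length $\tau_k=2^{2^k}$ if $u=\log$, and $\tau_k=2^{k+1}$ otherwise. In all three cases $\sum_{k\le K}u(\tau_k)\le8u(\tau_{K-1})$.

In epoch $k$, use the largest $m\in\{2,\dots,k+1\}$ with $8m\,c(m)\le\omega(\tau_{k-1})$, or $m=2$ if there is none. This resolution tends to infinity. From some epoch $k_0\ge2$ on, it exceeds both $m^\star$ and $\max_{s,a}\Delta(s,a)$. The expected sum of gaps in such an epoch is at most $\lambda\omega(\tau_{k-1})u(\tau_k)/8$.

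If $T$ lies in epoch $K\ge k_0$, then $\tau_{K-1}\le T$, so these epochs contribute at most $\lambda\omega(T)u(T)$. The earlier epochs and the last term of (2) contribute a constant. ∎

### C.5 Proofs of Theorem 2 and Propositions 1 and 4

**Theorem 2.** Enumerate $\Phi$. At resolution $m$, run elimination on all forecasters built on the first $m$ representations. Once $m$ exceeds $m_0(M)$ and the index of $\phi^\star$, Lemma 3 bounds the expected number of mistakes by $c(m)\log\tau$, for a known $c(m)$. Apply Lemma 5 with $\lambda=1$. ∎

**Proposition 4.** Use all of $\Phi$, so that $n\le N(4m^3+1)^{SA}$. Combine Lemma 5 with Lemma 3 and $\lambda=N$, or with Lemma 4 and $\lambda=\sqrt{\log(2N)}$. ∎

**Proposition 1.** Write $\Phi=\bigcup_j\Phi_j$ as in Definition 3. After splitting the parts further, we may assume that all members of $\Phi_j$ have the same number $S_j$ of states.

At resolution $m$, begin with $k=\lceil8\log\tau\rceil$ blocks of $m$ uniform actions. A block *nominates* every section of $\Phi_j$, $j\le m$, that is indexed by histories from that block. There are at most $m^{S_j}$ such sections for each $j$.

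Uniform actions make $M$ an irreducible chain. So for $m$ large enough, depending on $M$, each block visits all states with conditional probability at least $3/4$. Such a block nominates a section containing $\phi^\star$, provided that $\phi^\star\in\bigcup_{j\le m}\Phi_j$. By the Azuma–Hoeffding inequality, at least half of the blocks do so, except with probability $e^{-k/8}\le1/\tau$. The blocks and this exceptional event account for at most $km+1$ mistakes in expectation.

*Narrow case.* Let $K_j$ bound the size of the sections of $\Phi_j$. Keep the representations nominated by at least half of the blocks. By double counting there are at most $2\sum_{j\le m}K_jm^{S_j}$ of them, a bound independent of $\tau$. Run elimination on them. By Lemma 3, the expected number of mistakes is at most $c(m)\log\tau$ in total.

*Shallow case.* Let $d_j$ bound the dimension of the sections of $\Phi_j$. Let $\Psi$ be the union of the covers of all nominated sections over the next $\tau+L$ steps. Then
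$$|\Psi|\le k\sum_{j\le m}m^{S_j}\big(1+S_j(\tau+L)\big)^{d_j},$$
so $\log n\le c'(m)\log\tau$. Run the weighting routine. By Lemma 4, the expected number of mistakes is at most $c(m)\sqrt{\tau\log\tau}$ in total.

In either case, the learner acts arbitrarily if its list is empty. Lemma 5 completes the proof. ∎

## D Lower Bounds for Arbitrary Classes

In a test, the regret is $1/4$ times the expected number of sub-optimal actions. In particular, it is nonnegative. We write $e_1,\dots,e_S$ for the observations that index the section under consideration. An observation on which two members of the section differ is not one of the $e_s$.

### D.1 Proof of Proposition 2

Let $\delta=1/(2S\sqrt T)$. In $\mathcal E_0$, the observations are i.i.d. Each $x_i$ has probability $\delta$, the observation $e_z$ has probability $1/S-n\delta$, and every other $e_s$ has probability $1/S$. For $i\ge1$, the environment $\mathcal E_i$ moves mass $\delta$ from $e_y$ to $e_z$. In every $\mathcal E_i$, $i\ge0$, rewards follow $M^y$ at the state $\phi_i(o_t)$. This state is uniform, so $\mathcal E_i$ is a test for $\phi_i$.

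Let $R=\max_iR_T(\mathcal E_i)$, and let $N_i$ count the plays of action 2 at $x_i$. These plays are sub-optimal in $\mathcal E_0$, so some $i\ge1$ has $\mathbb E_0N_i\le4R/n$. Fix this $i$.

Under $\mathcal E_i$, both $e_y$ and $e_z$ have probability at least $1/(2S)$. Bounding KL by $\chi^2$, each observation contributes at most $4S\delta^2\le1/T$ to the divergence. The reward laws differ only when action 2 is played at $x_i$, where their divergence is $\frac12\log3<1$. Hence $\mathrm{KL}(P_0,P_i)\le1+4R/n$.

In both environments $o_t$ is independent of the past. The Bretagnolle–Huber inequality therefore gives, for each $t\le T$,
$$P_0(a_t=2\mid o_t=x_i)+P_i(a_t\ne2\mid o_t=x_i)\ge\tfrac12e^{-1-4R/n}.$$
Multiplying by $\delta/4$ and summing over $t$ yields $2R\ge\sqrt T\,e^{-1-4R/n}/(16S)$.

With $v=4R/n$, this implies $ve^v\ge\sqrt T/(22Sn)$. Since $e^{2v}\ge1+ve^v$, and by concavity of the logarithm,
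$$v\ge\frac12\log\Big(1+\frac{\sqrt T}{22Sn}\Big)\ge\frac1{44S}\log\Big(1+\frac{\sqrt T}n\Big).\qquad∎$$

### D.2 Proof of Proposition 3

Draw a uniform path in a shattered tree of depth $T$. Let $x_t$ be its $t$-th node, $y_t$ the state on its $t$-th edge, and $\phi$ a member of the section that agrees with it.

At time $t$, draw $s_t$ uniformly. Show $x_t$ if $t\le T$ and $s_t=y_t$, and show $e_{s_t}$ otherwise. With rewards from $M^y$, each path defines a test for its $\phi$.

The event $\{o_t=x_t\}$ has probability $1/S$, whatever the path and the past. The history before time $t$ depends on the path only through its first $t-1$ edges. Given these edges, the past and $o_t=x_t$, the state is thus uniform between the two labels leaving $x_t$. If $y$ is one of them, any action loses $1/8$ on average.

Every node has two distinct labels. So some $y\in[S]$ labels an outgoing edge at $2T/S$ or more nodes of the path in expectation. For this $y$, the regret averaged over paths is at least $(2T/S)(1/S)(1/8)=T/(4S^2)$. ∎

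### D.3 Proof of Theorem 3

**Lemma 6.** For all $n$ and $S$, every sufficiently large class of maps $\mathcal O\to[S]$ contains an $n$-star or has Littlestone dimension at least $n$.

*Proof.* Take a finite subclass of size greater than $S^\ell$. Choose $x_1$ on which its members do not all agree. Let $z_1$ be a most frequent value there, and choose $\psi_1$ with $\psi_1(x_1)\ne z_1$. Repeat within the maps taking the value $z_1$ at $x_1$, of which there are more than $S^{\ell-1}$. We obtain $\ell$ triples $(x_i,z_i,\psi_i)$ with $\psi_i(x_i)\ne z_i$ and $\psi_j(x_i)=z_i$ for $j>i$.

Apply the pigeonhole principle to the pairs $(\psi_i(x_i),z_i)$. Then apply Ramsey's theorem to the colouring of pairs $j<i$ by $\psi_j(x_i)$. For large $\ell$ we get a subsequence of length $2^{n+1}$ on which
$$\psi_j(x_i)=\begin{cases}z'&j<i,\\ y&j=i,\\ z&j>i,\end{cases}\qquad\text{with }y\ne z.$$

If $z'=z$, then $\psi_{n+1},\psi_1,\dots,\psi_n$ form an $n$-star. If $z'\ne z$, the $2^n$ odd-indexed maps act as thresholds on the even-indexed points. Binary search then gives a shattered tree of depth $n$. ∎

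The upper bounds in Theorem 3 follow from Proposition 1. For the lower bounds, fix a learner achieving a rate $g$. Let $C(\phi)$ be the supremum of $R_T(\mathcal E)/g(T)$ over all $T$ and all tests $\mathcal E$ for $\phi$. Set $C(\phi)=0$ if there is no such test.

We claim that $C(\phi)<\infty$. Otherwise there are tests $\mathcal E_k$ for $\phi$, all with the same $y$, and times $T_k$ such that $R_{T_k}(\mathcal E_k)\ge4^kg(T_k)$. Their mixture with weights $2^{-k}$ is realizable and has $R_{T_k}\ge2^kg(T_k)$ for all $k$. This contradicts Definition 1.

Hence $\Phi$ is the countable union of the classes
$$\Phi_{S,j}=\{\phi\in\Phi:\ S_\phi=S,\ C(\phi)\le j\}.$$

If $\Phi$ is not shallow, some $\Phi_{S,j}$ has sections of unbounded dimension. Proposition 3 gives $j\,g(T)\ge T/(4S^2)$ for every $T$.

If $\Phi$ is not narrow, some $\Phi_{S,j}$ has sections of unbounded cardinality. For each $T$, Lemma 6 provides a section that contains a $T$-star or has dimension at least $T$. In the first case, apply Proposition 2 to a sub-star with $n=\lfloor\sqrt T\rfloor$. In the second, apply Proposition 3. Either way $j\,g(T)\ge c_S\sqrt T$, with $c_S>0$ depending only on $S$. ∎

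### D.4 Proof of Corollary 2

For points, every section has at most one member, so the class is narrow.

For lines, two distinct positive examples determine the map. The Littlestone dimension is thus at most two, and the class is shallow. The lines through one point that avoid another form an uncountable section. In a narrow class every section is countable, so the class is not narrow.

For half-planes, some section contains uncountably many nested parallel half-planes. In any countable decomposition, one part contains infinitely many of them. By binary search, the corresponding section of that part has infinite dimension. The class is therefore not shallow. ∎

## E Proof of Proposition 5

We use the following guarantee of UCB-MS (Ortner et al., 2019). For finite $\Phi$ and diameter at most $D$, with probability at least $1-\delta$, its realized regret over $\ell$ steps is at most $C\sqrt\ell\,\mathrm{polylog}(\ell/\delta)$, where $C$ depends only on $\Phi$, $A$ and $D$.

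By doubling, it suffices to treat an epoch of length $\tau$ started from any reachable history. Set $\delta=1/\tau$ and $\ell=\lceil\tau^{2-2\alpha}\rceil$. The epoch has up to three phases.

1. Run UCB-MS for $\ell$ steps, and let $\hat\rho$ be the average reward.
2. Run elimination on all of $\Phi$. Let the resolution tend to infinity with $\tau$, slowly enough that $nLm^4\le\log\tau$ for large $\tau$. Stop as soon as, for some $u$, the reward of the first $u$ steps of this phase is below $u\hat\rho-(u/\sqrt\ell+\sqrt\ell)\log\tau$.
3. If phase 2 stops, run a fresh copy of UCB-MS until the epoch ends.

*Worst case.* Phases 1 and 3 have expected regret $\tilde O(\sqrt\tau)$. By the stopping rule, the realized regret of phase 2 is at most
$$1+\tau(\rho-\hat\rho)_++(\tau/\sqrt\ell+\sqrt\ell)\log\tau .$$
Since $\mathbb E(\rho-\hat\rho)_+=\tilde O(1/\sqrt\ell)$, the total is $\tilde O(\tau^\alpha)$.

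*Fixed $M$.* The sum of $\rho-r_t-\Delta(s_t,a_t)$ over an interval is a bounded boundary term plus a sum of bounded martingale differences. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/\tau$ its absolute value is at most $C_M\sqrt{u\log\tau}$ on every interval of the epoch, where $u$ is the length of the interval. By Lemma 3, for large $\tau$, phase 2 makes at most $\log^2\tau$ mistakes with probability at least $1-1/\tau$.

On these two events, $\hat\rho\le\rho+C_M\sqrt{(\log\tau)/\ell}$. After enlarging $C_M$, the first $u$ steps of phase 2 earn at least
$$u\rho-C_M\sqrt{u\log\tau}-C_M\log^2\tau .$$
We have $\sqrt u\le u/\sqrt\ell+\sqrt\ell$ and $\sqrt\ell\ge\tau^{1-\alpha}$. So on these events phase 2 never stops once $\tau\ge\tau_0(M)$.

By (2), the expected regret after phase 1 is then at most a multiple of $\log^2\tau$ depending on $M$, which is below $\tau^{1-\alpha}$ for large $\tau$. Phase 1 costs $\tilde O(\sqrt\ell)=\tilde O(\tau^{1-\alpha})$. The finitely many earlier epochs contribute $C(M)$. ∎
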